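# OPTIMAL DRIFT RATES FOR LEARNED CARDINALITY ESTIMATION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A query-driven cardinality estimator sees only past queries and their answers, while both the workload and the data keep changing. Recent work shows that such an estimator can keep its expected error below $\varepsilon$ at every step if the drift per step, measured in discrepancy, is about $\varepsilon^3$. We determine the optimal rate. It is $\Theta(\varepsilon^{3-2/(d+1)})$ for halfspaces and balls in $\mathbb R^d$, $d\ge2$, and $\varepsilon^2$ up to logarithms for boxes in any fixed dimension. A single linear program attains these rates without knowing the drift and without a representative support set. Its error is optimal up to logarithms for every range space.

We also show that the measure of drift matters. If queries and data both drift in total variation, the optimal rate is $\Theta(\varepsilon^2)$ for every nontrivial range space of finite VC-dimension.

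## 1 INTRODUCTION

A query optimizer must predict how many tuples satisfy a predicate before evaluating it. Executed queries reveal their cardinalities at no extra cost, so it is natural to learn the predictor from this feedback (Hu et al., 2022; Wu et al., 2025). The feedback ages, however, as tuples are updated and users turn to other parts of the data.

Anonymous (n.d.) modeled this situation as a tracking problem. Their main result (Theorems 4.3 and 4.5 there) is that sliding-window learners have error $\varepsilon$ on each new query when the drift rate is $O(\varepsilon^3/\log^4\varepsilon^{-1})$. This covers their algorithm DUSS, provided that the data also moves slowly in total variation and a representative support set is supplied. They give no lower bound. We ask: *How fast can a database and its workload change before passive tracking becomes impossible?*

**Our contributions.** We work in the same model and show the following.

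1. A learner called LEAST (Section 3) tolerates drift $\Omega(\varepsilon^2/\mathrm{polylog}\,\varepsilon^{-1})$ for boxes, and $\Omega(\varepsilon^{3-2/(d+1)})$ for all constant-size geometric ranges in $\mathbb R^d$. It improves the exponent 3 for every range space of finite VC-dimension.
2. No learner does better. The bounds match up to constants for halfspaces, balls and slabs, and up to logarithms for every range space. For boxes and slabs the exponents are optimal even if the data never changes (Theorem 2.1).
3. When drift is measured in total variation, the threshold is $\Theta(\varepsilon^2)$ for every nontrivial range space of finite VC-dimension. The data may move faster still: for boxes, at rate $\varepsilon^q$ for any $q>1$ (Theorem 2.2).

**Related Work.** Tracking of binary concepts goes back to Bartlett (1992), Helmbold & Long (1994) and Barve & Long (1996). There the thresholds are of order $\varepsilon^2$ without label noise and $\varepsilon^3$ with it (Long, 1999). Discrepancy was proposed as a measure of drift by Mohri & Muñoz Medina (2012). Hanneke et al. (2015) and Mazzetto & Upfal (2023) adapt to unknown drift by comparing windows of different lengths, an idea that LEAST also uses.

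Shen et al. (2026) study online selectivity estimation over a finite domain. They bound cumulative regret against the best fixed database. Our bounds hold at each individual step, against the current database, and do not depend on the domain size.

Faster rates for noiseless regression are a known phenomenon (see Daskalakis & Golowich, 2022), and so is the link between shattering and combinatorial discrepancy (Mendelson, 2011). Our covering bound is of the type proved by Alon et al. (1997) and Rudelson & Vershynin (2006). We derive it with the halving argument of Alon et al. (2021). The geometric estimates build on Alexander (1990), Matoušek (1995) and Matoušek et al. (2020). These are tools here. The new results are the tracking thresholds and the learners that attain them.

## 2 THE LEARNING MODEL

Let $\Sigma=(\mathsf X,\mathsf R)$ be a range space. We assume that $\emptyset\in\mathsf R$, that some range is neither empty nor all of $\mathsf X$, and that the usual measurability conditions hold. A distribution $D$ on $\mathsf X$ has the *selectivity function* $\mu_D(R)=D(R)$. Let $\mathcal M$ be the set of selectivity functions of discrete distributions.

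Finitely many ranges partition $\mathsf X$ into *cells*, according to which ranges contain a point. On these ranges every $\mu_D$ agrees with a member of $\mathcal M$ that has one atom per cell. We say that $\Sigma$ has *cell exponent* $d$ if any $k$ ranges form $O(k^d)$ cells. This holds in $\mathbb R^d$ for halfspaces, balls, slabs $\{x:\alpha\le\langle w,x\rangle<\alpha'\}$, and all semialgebraic ranges of constant size. Every range space of finite VC-dimension has a finite cell exponent, by Sauer's lemma for its dual.

Ranges $R_1,\dots,R_k$ are *$u$-shattered* if there is $c\in\mathbb R^k$ such that for every $\sigma\in\{\pm1\}^k$ some $h\in\mathcal M$ satisfies $\sigma_i(h(R_i)-c_i)\ge u$ for all $i$. Let $\mathrm{fat}(u)$ be the supremum of such $k$, and put
$$\Gamma(m)=\sup_{u>0}\ u\cdot\min\{\mathrm{fat}(u),m\}.$$
Then $\mathrm{fat}(u)=0$ for $u>1/2$, and $1/2\le\Gamma(m)\le m/2$. Implied constants may depend on $\Sigma$ and on fixed exponents, unless they are called absolute. The accuracy $\varepsilon$ is always sufficiently small.

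### 2.1 Learning under drift in discrepancy

At step $t$ a query $R_t\sim Q_t$ is drawn independently, and the learner observes $z_t=(R_t,s_t)$ with $s_t=\mu_{D_t}(R_t)$. The law of $z_t$ is the *state distribution* $W_t$. Define
$$\ell_h(R,s)=|h(R)-s|,\qquad \mathrm{err}_W(h)=\mathbb E_{z\sim W}\ell_h(z),\qquad \mathrm{disc}(W,W')=\sup_{h\in\mathcal M}|\mathrm{err}_W(h)-\mathrm{err}_{W'}(h)|.$$
The supremum is unchanged if all $\mu_D$ are allowed, since empirical distributions approximate $\mu_D$ in $L_1(Q+Q')$.

A learner outputs $h_t$ after seeing $z_1,\dots,z_t$. It *$(\Delta,\varepsilon)$-tracks* if there is $t_0$ such that $\mathbb E\,\mathrm{err}_{W_{t+1}}(h_t)\le\varepsilon$ for all $t\ge t_0$, whenever consecutive state distributions have discrepancy at most $\Delta$. Our learners output members of $\mathcal M$. Our lower bounds apply to arbitrary randomized predictors.

Let $\Delta^*(\varepsilon)$ be the supremum of the rates $\Delta$ at which some learner tracks. Let $\Delta^*_{\rm fix}(\varepsilon)$ be the same quantity under the promise that $D_t$ is constant. Theorem 4.5 of Anonymous (n.d.) makes the intermediate promise $\mathrm{TV}(D_t,D_{t+1})\le\Delta$. Our positive results do not need this promise, and our upper bounds on $\Delta^*_{\rm fix}$ remain valid under it.

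**Theorem 2.1.**

*(a) Let $\Sigma$ be arbitrary, let $0<\Delta<1/2$, and let $m_\Delta$ be the least positive integer $m$ with $\Gamma(m)\le m^2\Delta$. At drift rate $\Delta$, LEAST tracks with error $O(\Delta m_\Delta\ln^3(em_\Delta))$, with an absolute constant. No learner tracks with error below $\Delta m_\Delta/(2e)$.*

*(b) If $\Sigma$ has cell exponent $d\ge2$, LEAST $(\Delta,\varepsilon)$-tracks for some $\Delta=\Omega(\varepsilon^{3-2/(d+1)})$. For halfspaces, balls or slabs in $\mathbb R^d$,*
$$\Delta^*(\varepsilon)=\Theta\big(\varepsilon^{3-2/(d+1)}\big).$$

*(c) For boxes in $\mathbb R^d$, LEAST $(\Delta,\varepsilon)$-tracks for some $\Delta=\Omega(\varepsilon^2/\log^{d+7/2}\varepsilon^{-1})$.*

*(d) Every $\Sigma$ has $\Delta^*_{\rm fix}(\varepsilon)=O(\varepsilon^2)$. In $\mathbb R^d$ with $d\ge 2$, slabs have $\Delta^*_{\rm fix}(\varepsilon)=O(\varepsilon^{3-2/(d+1)}\sqrt{\log\varepsilon^{-1}})$, and halfspaces and balls have $\Delta^*_{\rm fix}(\varepsilon)=O(\varepsilon^{3-3/(d+1)}\sqrt{\log\varepsilon^{-1}})$.*

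One case remains open. For halfspaces and balls *with* the additional promise on the data, we only place the exponent between $3-3/(d+1)$ and $3-2/(d+1)$.

### 2.2 Learning under drift in total variation

Suppose instead that $Q_t$ and $D_t$ each move by at most $\Delta$ per step in total variation. Then the discrepancy is at most $2\Delta$, so the earlier cubic guarantee applies. In this model the optimal exponent does not depend on the geometry. By Lemma 4.4 below, every range space of finite VC-dimension satisfies the hypothesis of the next theorem for some $p$.

**Theorem 2.2.** *Suppose $\mathrm{fat}(u)=O(u^{-p})$, and let $1<p<q\le2$. For each $\varepsilon$ there is a randomized learner with outputs in $\mathcal M$ such that, whenever*
$$\mathrm{TV}(Q_t,Q_{t+1})\le\varepsilon^2\quad\text{and}\quad \mathrm{TV}(D_t,D_{t+1})\le\varepsilon^q\qquad\text{for all }t,$$
*we have $\mathbb E\,\mathrm{err}_{W_{t+1}}(h_t)=O(\varepsilon)$ for every $t\ge4\varepsilon^{-q}$. Conversely, query drift $\varepsilon^2$ forces error $\Omega(\varepsilon)$ on every learner, even with fixed data.*

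Taking $q=2$ and rescaling $\varepsilon$ shows that the largest tolerable common drift rate is $\Theta(\varepsilon^2)$. For the data alone, every $q>1$ is admissible for boxes, and every $q>2d/(d+1)$ for halfspaces and balls. Section 4.2 shows that neither limit can be lowered. The learner of Theorem 2.2 knows $\varepsilon,p,q$, and we do not claim that it is efficient.

## 3 LEAST: ONLINE SELECTIVITY LEARNING ALGORITHM

**Overview.** At drift rate $\Delta$, the current selectivity function has expected loss at most $i\Delta$ on an observation of age $i$. Its expected loss on the last $m$ observations is therefore at most $m^2\Delta$. LEAST (*LEast Apparent Speed Tracker*) chooses the hypothesis that fits this pattern with the smallest drift rate.

**Update rule.** The algorithm has a buffer length $M\le\infty$ and a slack $b\ge2$. The defaults are $M=\infty$ and $b=2$. At time $t$, define
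$$\mathrm{Loss}_m(h)=\sum_{i=1}^m\ell_h(z_{t+1-i}),$$
$$\Lambda(h)=\min\{\lambda\ge0:\ \mathrm{Loss}_m(h)\le b+\lambda m^2\ \text{ for all } m\le\min(t,M)\}.$$
The output $h_t$ is any minimizer of $\Lambda$ over $\mathcal M$.

**Computation.** This is a linear program. Its variables are $\lambda$, one mass for each cell of the buffered queries, and one residual for each observation. The proof below shows that $M=O(\varepsilon^{-2})$ suffices for Theorem 2.1(b,c). For geometric ranges in fixed dimension there are $O(M^d)$ cells, and a point in each can be computed in polynomial time. An update then takes time polynomial in $1/\varepsilon$ and the bit length of the observations.

## 4 ANALYSIS

Let $N(u,m)$ be the least number such that, on any $m$ ranges, $\mathcal M$ is covered by that many $\ell_\infty$-balls of radius $u$. The centers are arbitrary. For real $v\ge0$ define
$$\Psi_m(v)=\bar v\ln^2(e^2m/\bar v),\quad \bar v=\min(v,m),\qquad\qquad \Phi(m)=\int_0^{1/2}\Psi_m(\mathrm{fat}(w))\,dw,$$
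with $\Psi_m(0)=0$. The function $\Psi_m$ is nondecreasing and at most $4m$, and $\Psi_{km}(kv)=k\Psi_m(v)$. In particular $\Phi(2m)\le2\Phi(m)$.

### 4.1 Upper bounds

The next two lemmas are proved in Appendix A.

**Lemma 4.1.** *For all $u>0$ and $m\ge1$,*
$$\ln N(u,m)\le7\int_{u/3}^\infty\Psi_m(\mathrm{fat}(w))\,\frac{dw}{w},\qquad\text{and hence}\qquad\int_0^\infty\ln N(u,m)\,du\le21\Phi(m).\tag{1}$$
*Moreover $\Phi(m)=O(\Gamma(m)\ln^3(em))$, with an absolute constant. If $\mathrm{fat}(u)=O(u^{-p})$ with $p>1$, then $\Phi(m)=O(m^{1-1/p})$, and*
$$\ln N(u,m)=O\big(u^{-p}\ln^2(e^2m)\big),\qquad \ln N(u,m)=O\big(m^{1-1/p}/u\big).\tag{2}$$

**Lemma 4.2.** *Let $z_1,\dots,z_m$ be independent, with $z_i\sim W_i$. There is a random variable $Y$ with $\mathbb Ee^Y\le1$ such that every $h\in\mathcal M$ satisfies*
$$\sum_{i}\mathrm{err}_{W_i}(h)\le4\sum_i\ell_h(z_i)+504\,\Phi(m)+3Y.$$

The factor 4 is harmless because the labels are exact. In exchange, the $\sqrt m$ term of a Rademacher bound is replaced by $\Phi(m)$.

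**Theorem 4.3.** *Suppose consecutive discrepancies are at most $\Delta$. For every $m\le\min(t,M)$, LEAST satisfies*
$$\mathbb E\,\mathrm{err}_{W_{t+1}}(h_t)\le9m\Delta+\frac{504\,\Phi(m)+4b}{m}.$$
*For each such $m$, with probability at least $1-2e^{-b}$ the error is at most $12m\Delta+(504\,\Phi(m)+7b)/m$.*

*Proof.* Let $f=\mu_{D_{t+1}}$. Since $\mathrm{err}_{W_{t+1}}(f)=0$, the independent variables $\ell_f(z_{t+1-i})\in[0,1]$ have means at most $i\Delta$. Thus $\mathbb E\,\mathrm{Loss}_j(f)\le j^2\Delta$. For $\theta>0$, the process
$$\exp\big(\theta\,\mathrm{Loss}_j(f)-(e^\theta-1)\,\mathbb E\,\mathrm{Loss}_j(f)\big),\qquad j=0,1,\dots,$$
is a nonnegative supermartingale starting at 1. Apply the maximal inequality and use $(e^\theta-1)/\theta\le e^\theta$. With probability at least $1-e^{-\theta b}$, we get $\mathrm{Loss}_j(f)\le b+e^\theta j^2\Delta$ for all $j$. As $\Lambda(h_t)\le\Lambda(f)$, this gives
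$$\Pr[\Lambda(h_t)>x\Delta]\le x^{-b}\quad(x>1),\qquad\text{and so}\qquad \mathbb E\Lambda(h_t)\le2\Delta.$$
The drift assumption and Lemma 4.2 yield
$$\mathrm{err}_{W_{t+1}}(h_t)\le m\Delta+\frac1m\sum_{i=1}^m\mathrm{err}_{W_{t+1-i}}(h_t)\le m\Delta+4m\Lambda(h_t)+\frac{4b+504\,\Phi(m)+3Y}{m}.$$
The first claim follows from $\mathbb EY\le0$. For the second, take $x=e$ and use $\Pr[Y>b]\le e^{-b}$. ∎

The same argument applies to any learner whose total loss on the last $m$ observations is within $\varepsilon m$ of the minimum over $\mathcal M$. Its expected error is at most $4\varepsilon+5m\Delta+504\,\Phi(m)/m$. So the window learners of Anonymous (n.d.) also reach the new rates, once their window is shortened appropriately.

It remains to estimate $\mathrm{fat}$. The proof of the following lemma is in Appendix B.

**Lemma 4.4.** *In (i) and (ii), let $d\ge2$ and $p=2d/(d+1)$.*

*(i) If $\Sigma$ has cell exponent $d$, then $\mathrm{fat}(u)=O(u^{-p})$.*

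*(ii) For every $n\ge1$ there are $\Theta(n^d)$ halfspaces in $\mathbb R^d$ that are $u$-shattered with $u=\Theta(n^{-(d+1)/2})$. The same holds for balls and for slabs. The slabs can be chosen so that no point lies in more than $n^{d-1}$ of them. In particular $\mathrm{fat}(u)=\Theta(u^{-p})$ as $u\to0$ for these three families.*

*(iii) If $k$ boxes in $\mathbb R^d$ are $u$-shattered, then $ku=O(\log^{d+1/2}(2k))$.*

### 4.2 Lower bounds

We give two constructions. In the first, the data moves. In the second, the data is fixed, and the workload moves between two disjoint sets of queries on which every hypothesis has nearly the same total loss.

**Lemma 4.5.** *Let $R_1,\dots,R_k$ be $u$-shattered, and let $k\le m<T$. Put $\mathfrak r=\mathbb E\max_{x\in\mathsf X}|\sum_i\xi_i\mathbf 1[x\in R_i]|$, where the $\xi_i$ are independent uniform signs. For every learner the following sequences exist.*

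*(i) A sequence with constant $Q_t$, discrepancy at most $ku/m^2$ per step, and $\mathrm{TV}(D_t,D_{t+1})\le1/m$, on which the expected error at step $T$ is at least $ku/(em)$.*

*(ii) A sequence with constant $D_t$, discrepancy at most $5\mathfrak r/m^2$ per step, and $\mathrm{TV}(Q_t,Q_{t+1})\le k/m^2$, on which the expected error at step $T$ is at least $ku/(2em)$.*

*Proof.* The set $K=\{(h(R_i))_i:h\in\mathcal M\}$ is a convex polytope. Shattering gives $\max_{y\in K}\langle x,y-c\rangle\ge u\|x\|_1$ for all $x$. By separation, $K\supseteq c+[-u,u]^k$. For $y\in[-1,1]^k$, let $D^y$ have selectivities $c+uy$.

For $I\subseteq[k]$, let $Q^I$ give mass $1/m$ to each $R_i$ with $i\in I$, and the remaining mass to $\emptyset$. Let $\lambda_t$ be 0 up to time $T-m$, rise linearly to 1 at time $T$, and stay there. Draw $\sigma\in\{\pm1\}^k$ uniformly.

(i) Set $Q_t=Q^{[k]}$ and $D_t=(1-\lambda_t)D^0+\lambda_tD^\sigma$. The label of $R_i$ is $c_i+\lambda_tu\sigma_i$. It changes by at most $u/m$ per step, and the drift bounds follow.

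The observations before time $T$ depend on $\sigma_i$ only if $R_i$ is queried during the last $m-1$ steps. With probability $(1-1/m)^{m-1}\ge1/e$ it is not. In that case every prediction for $R_i$ has conditional expected error at least $u$. Summing over $i$ with weights $1/m$ gives $ku/(em)$ on average over $\sigma$, and hence for some $\sigma$.

(ii) The contraction principle (Ledoux & Talagrand, 1991, Theorem 4.12) states that $\mathbb E\sup_y|\sum_i\xi_i\varphi(y_i)|\le2\,\mathbb E\sup_y|\sum_i\xi_iy_i|$ when $\varphi$ is 1-Lipschitz and $\varphi(0)=0$. Every point of $K$, including $c$, is a convex combination of incidence vectors. Therefore
$$\mathbb E\sup_{y\in K}\Big|\sum_i\xi_i|y_i-c_i|\Big|\le4\mathfrak r.$$
Also $ku\le\mathfrak r$, since $c+u\xi\in K$ and $\mathbb E\langle\xi,c+u\xi\rangle=ku$.

Fix $\xi$ for which the supremum is at most $4\mathfrak r$. After negating $\xi$ if necessary, $J=\{i:\xi_i=1\}$ has at least $k/2$ elements. Let $I=[k]\setminus J$. The fixed data is $D^y$, where $y=\sigma$ on $J$ and $y=0$ on $I$. The workload is $Q_t=(1-\lambda_t)Q^I+\lambda_tQ^J$, which moves by at most $k/m^2$ per step. In one step the error of any $h\in\mathcal M$ changes by at most
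$$\frac1{m^2}\Big|\sum_{i\in J}|h(R_i)-c_i-u\sigma_i|-\sum_{i\in I}|h(R_i)-c_i|\Big|\le\frac{4\mathfrak r+ku}{m^2}\le\frac{5\mathfrak r}{m^2}.$$
A range $R_i$ with $i\in J$ is never queried before time $T$ with probability at least $1/e$. We conclude as in (i). ∎

Every $\Sigma$ admits $k=1$, $u=1/2$ and $\mathfrak r=1$. Part (ii) then forces error $1/(4em)$ with fixed data, discrepancy $5/m^2$, and query drift $1/m^2$ in total variation. This proves the converse in Theorem 2.2 and the first claim of Theorem 2.1(d).

Part (i) shows that data drift $1/m$ in total variation forces error $\Omega(\Gamma(m)/m)$. This is $\Omega(1/m)$ for boxes and $\Omega(m^{-(d+1)/(2d)})$ for halfspaces and balls. The limits on $q$ stated after Theorem 2.2 follow. The positive part of Theorem 2.2 is proved in Appendix C.

### 4.3 Proof of Theorem 2.1

(a) For the upper bound, apply Theorem 4.3 with $m=m_\Delta$, and use Lemma 4.1 with $1/2\le\Gamma(m)\le m^2\Delta$. For the lower bound, note that $m_\Delta\ge2$ and put $m=m_\Delta-1$. Then $\Gamma(m)>m^2\Delta$. After decreasing the margin, some $k\le m$ ranges are $u$-shattered with $ku=m^2\Delta$. Lemma 4.5(i) forces error $m\Delta/e\ge m_\Delta\Delta/(2e)$ at an arbitrarily late step.

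(b) Let $p=2d/(d+1)$, so that $1+p=3-2/(d+1)$. By Lemmas 4.1 and 4.4(i), the bound of Theorem 4.3 is $9m\Delta+O(m^{-1/p})$. Take $m=\Theta(\varepsilon^{-p})$ large enough, and $\Delta=\varepsilon/(18m)$. Conversely, use Lemma 4.5(i) with $u=3\varepsilon$ and $m=k=\mathrm{fat}(u)=\Theta(\varepsilon^{-p})$. The error exceeds $\varepsilon$, and the drift is $u/k=O(\varepsilon^{1+p})$.

(c) Lemmas 4.1 and 4.4(iii) give $\Phi(m)=O(\log^{d+7/2}(2m))$. Take $m=\Theta(\varepsilon^{-1}\log^{d+7/2}\varepsilon^{-1})$ and $\Delta=\varepsilon/(18m)$.

(d) Use the ranges of Lemma 4.4(ii), choosing $n$ so that $2e\varepsilon<u=O(\varepsilon)$. Apply Lemma 4.5(ii) with $m=k=\Theta(n^d)$. If each point lies in at most $\tau$ of the ranges, then $\mathfrak r$ is the expected maximum absolute value of $O(k^d)$ sums of at most $\tau$ signs. Hence $\mathfrak r=O(\sqrt{\tau\log n})$.

For slabs, $\tau=n^{d-1}$ gives drift $O(n^{-(3d+1)/2}\sqrt{\log n})$. For halfspaces and balls, $\tau=k$ gives $O(n^{-3d/2}\sqrt{\log n})$. Substitute $n=\Theta(\varepsilon^{-2/(d+1)})$. ∎

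## REFERENCES

R. Alexander. Geometric methods in the study of irregularities of distribution. *Combinatorica*, 10, 1990.

N. Alon, S. Ben-David, N. Cesa-Bianchi, and D. Haussler. Scale-sensitive dimensions, uniform convergence, and learnability. *J. ACM*, 44, 1997.

N. Alon, S. Hanneke, R. Holzman, and S. Moran. A theory of PAC learnability of partial concept classes. *FOCS*, 2021.

Anonymous. Learned cardinality estimation under query and data distribution drift. Manuscript under double-blind review, n.d.

M. Anthony and P. L. Bartlett. *Neural Network Learning: Theoretical Foundations*. Cambridge University Press, 1999.

P. L. Bartlett. Learning with a slowly changing distribution. *COLT*, 1992.

R. D. Barve and P. M. Long. On the complexity of learning from drifting distributions. *COLT*, 1996.

C. Daskalakis and N. Golowich. Fast rates for nonparametric online learning: From realizability to learning in games. *STOC*, 2022.

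S. Hanneke, V. Kanade, and L. Yang. Learning with a drifting target concept. *ALT*, 2015.

D. P. Helmbold and P. M. Long. Tracking drifting concepts by minimizing disagreements. *Machine Learning*, 14, 1994.

X. Hu, Y. Liu, H. Xiu, P. K. Agarwal, D. Panigrahi, S. Roy, and J. Yang. Selectivity functions of range queries are learnable. *SIGMOD*, 2022.

P. Jain, D. Nagaraj, and P. Netrapalli. Making the last iterate of SGD information theoretically optimal. *COLT*, 2019.

M. Ledoux and M. Talagrand. *Probability in Banach Spaces*. Springer, 1991.

O. V. Lepski. On a problem of adaptive estimation in Gaussian white noise. *Theory Probab. Appl.*, 35, 1990.

P. M. Long. The complexity of learning according to two models of a drifting environment. *Machine Learning*, 37, 1999.

J. Matoušek. Tight upper bounds for the discrepancy of half-spaces. *Discrete Comput. Geom.*, 13, 1995.

J. Matoušek, A. Nikolov, and K. Talwar. Factorization norms and hereditary discrepancy. *Int. Math. Res. Not.*, 2020.

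A. Mazzetto and E. Upfal. An adaptive algorithm for learning with unknown distribution drift. *NeurIPS*, 2023.

S. Mendelson. Discrepancy, chaining and subgaussian processes. *Ann. Probab.*, 39, 2011.

M. Mohri and A. Muñoz Medina. New analysis and algorithm for learning with drifting distributions. *ALT*, 2012.

M. Rudelson and R. Vershynin. Combinatorics of random processes and sections of convex bodies. *Ann. of Math.*, 164, 2006.

F. Shen, D. Panigrahi, and S. Roy. Selectivity estimation for linear queries via online learning. arXiv:2607.02895, 2026.

P. Wu, H. Xu, R. Marcus, and Z. G. Ives. A practical theory of generalization in selectivity learning. *PVLDB*, 18, 2025.

## A PROOFS OF LEMMAS 4.1 AND 4.2

**Completing partial vectors.** Let $P\subseteq\{0,1,*\}^m$ be nonempty. It shatters a set of coordinates if every 0/1 pattern on that set occurs in $P$. Suppose it shatters no set of more than $v\le m$ coordinates. We claim that there are at most $e^{2\Psi_m(v)}$ binary vectors such that each $a\in P$ agrees with one of them wherever $a_i\ne*$. The argument is that of Alon et al. (2021).

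Let $\mathrm{sh}(P)$ count the shattered sets, with $\mathrm{sh}(\emptyset)=0$, and let $P_{i,\beta}=\{a\in P:a_i=\beta\}$. A set shattered by $P_{i,0}$ or $P_{i,1}$ omits $i$ and is shattered by $P$. If both shatter it, then $P$ also shatters its union with $\{i\}$. Hence $\mathrm{sh}(P)\ge\mathrm{sh}(P_{i,0})+\mathrm{sh}(P_{i,1})$.

Given $a\in P$, scan the coordinates while maintaining a family $P'\ni a$, initially $P$. At coordinate $i$, let $\beta$ maximize $\mathrm{sh}(P'_{i,\beta})$, preferring 0 in a tie. If $a_i=1-\beta$, write $1-\beta$ and replace $P'$ by $P'_{i,1-\beta}$. Otherwise write $\beta$.

Each replacement at least halves $\mathrm{sh}(P')$, which starts at most $(em/v)^v$ and stays at least 1. The written vector is determined by the positions of the replacements. If $v=0$ there are none. Otherwise there are at most $s=\min\{m,v\log_2(em/v)\}$ of them, and $s\ge v$. The logarithm of the number of written vectors is therefore at most
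$$s\ln(em/s)\le v\log_2(em/v)\ln(em/v)\le2\Psi_m(v).$$

**Proof of Lemma 4.1.** Fix $m$ ranges, and consider the members of $\mathcal M$ in a ball with center $c$ and radius $r$. Encode $h$ by 1 where $h(R_i)\ge c_i+r/2$, by 0 where $h(R_i)\le c_i-r/2$, and by $*$ elsewhere. These codes shatter at most $\mathrm{fat}(r/2)$ coordinates. A completion of the code confines each $h(R_i)$ to an interval of length $3r/2$. Thus
$$\ln N(3r/4,m)\le\ln N(r,m)+2\Psi_m(\mathrm{fat}(r/2))\le\ln N(r,m)+7\int_{3r/8}^{r/2}\Psi_m(\mathrm{fat}(w))\frac{dw}w,$$
because $2/\ln(4/3)<7$. Start from $N(1/2,m)=1$ and iterate until the radius is at most $u$. For $u<1/2$ the final radius exceeds $3u/4$, so the disjoint intervals of integration lie above $3u/8$. This gives the first inequality in (1). The second follows by exchanging the integrals.

Next, use $\min\{\mathrm{fat}(w),m\}\le\Gamma(m)/w$ and split the integral defining $\Phi$ at $w=\Gamma(m)/m$. Since $\Gamma(m)\ge1/2$,
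$$\Phi(m)\le4\Gamma(m)+\Gamma(m)\ln m\cdot\ln^2(e^2m).$$
If $\mathrm{fat}(w)\le Cw^{-p}$, split instead at $w_0=(C/m)^{1/p}$ to get
$$\Phi(m)\le mw_0\Big(4+\int_1^\infty y^{-p}\ln^2(e^2y^p)\,dy\Big)=O(m^{1-1/p}).$$
The first bound in (2) follows from (1), since $\Psi_m(v)\le v\ln^2(e^2m)$ for integers $v$. The second follows from $u\ln N(u,m)\le\int_0^u\ln N(w,m)\,dw\le21\Phi(m)$. ∎

We next record a symmetrization inequality of a standard type (see Anthony & Bartlett, 1999). It is used again in Appendix C.

**Lemma A.1.** *Let $y_1,\dots,y_m$ be independent, and let $y_1',\dots,y_m'$ be an independent copy. Let $\mathcal G$ be a class of real functions, and let $a\ge0$, $w>0$, $0<\eta\le1$. Let $N$ be the least size of an $\ell_\infty$-cover of $\mathcal G$ of radius $w/2$ on these $2m$ points. Then*
$$Z=\sup_{g\in\mathcal G}\sum_i\Big(\Pr[|g(y_i')|>a+w]-(1+\eta)\mathbf 1[|g(y_i)|>a]\Big)$$
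*satisfies $\mathbb Ee^{\eta Z/3}\le\mathbb EN$ and $\mathbb EZ\le(3/\eta)\,\mathbb E\ln N$.*

*Proof.* Define $Z'$ like $Z$, with indicators in place of the probabilities. Then $Z\le\mathbb E[Z'\mid y]$, so by Jensen's inequality it suffices to treat $Z'$.

Condition on the unordered pairs $\{y_i,y_i'\}$, whose orders are independent and uniform, and fix a smallest cover. If $\tilde g$ is within $w/2$ of $g$, then $\beta=\mathbf 1[|\tilde g|>a+w/2]$ satisfies $\mathbf 1[|g|>a+w]\le\beta\le\mathbf 1[|g|>a]$. So $Z'$ is at most the maximum of $N$ sums of the form $\sum_i(\beta(y_i')-(1+\eta)\beta(y_i))$.

The terms of such a sum are independent. Each is either a nonpositive constant or uniform on $\{1,-1-\eta\}$. In the second case its exponential moment at $\lambda=\eta/3$ is
$$e^{-\lambda\eta/2}\cosh(\lambda(1+\eta/2))\le e^{-\eta^2/6+\eta^2/8}\le1.$$
Hence the conditional mean of $e^{\eta Z'/3}$ is at most $N$, and that of $Z'$ is at most $(3/\eta)\ln N$. ∎

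**Proof of Lemma 4.2.** Apply Lemma A.1 to $\{\ell_h:h\in\mathcal M\}$ with $a=w=u$ and $\eta=1$, and call the supremum $Z_u$. Put
$$Y=2\int_0^{1/2}\big(Z_u/3-\ln N(u/2,2m)\big)\,du.$$
Jensen's inequality gives $\mathbb Ee^Y\le1$. For every $h$,
$$\sum_i\mathrm{err}_{W_i}(h)=2\int_0^{1/2}\sum_iW_i(\ell_h>2u)\,du\le4\sum_i\ell_h(z_i)+3Y+6\int_0^{1/2}\ln N(u/2,2m)\,du.$$
By (1), the last term is at most $252\,\Phi(2m)\le504\,\Phi(m)$. ∎

## B PROOF OF LEMMA 4.4

Suppose $R_1,\dots,R_k$ are $u$-shattered, and let $x\in\mathbb R^k$. Subtracting the witnesses for the patterns $\mathrm{sign}(x)$ and $-\mathrm{sign}(x)$ gives
$$u\|x\|_1\le\sup_{h\in\mathcal M}\Big|\sum_ix_ih(R_i)\Big|=\max_{y\in\mathsf X}\Big|\sum_ix_i\mathbf 1[y\in R_i]\Big|.\tag{3}$$

**Part (i).** Matoušek (1995) proved the following for fixed $d>1$. If a set system on $k$ elements induces $O(j^d)$ subsets on every $j$ elements, then it has a $\pm1$ coloring in which the sum over each set has absolute value $O(k^{1/2-1/(2d)})$. Apply this to the sets $\{i:y\in R_i\}$, $y\in\mathsf X$, and use the coloring as $x$ in (3). We get $uk=O(k^{1/2-1/(2d)})$, that is, $k=O(u^{-p})$.

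**Part (ii).** Let $G=[n]^{d-1}\times[2n]$. For $a\in G$ define the halfspace
$$H_a=\Big\{y\in\mathbb R^d:\ a_d\le y_d+\sum_{l<d}a_ly_l\Big\}.$$
Following the method of Alexander (1990), we first show that if $\sum_ax_a=0$, then
$$\max_y\Big|\sum_ax_a\mathbf 1[y\in H_a]\Big|=\Omega(\|x\|_2/\sqrt n).\tag{4}$$
Choose a hyperplane with a uniform unit normal and an offset uniform in $[-2n\sqrt d,2n\sqrt d]$. Almost surely it has the form $\{a:a_d=y_d+\sum_{l<d}a_ly_l\}$, which defines a random point $y$. Put $I_a=\mathbf 1[y\in H_a]$. The hyperplane separates $a$ from $a'$ with probability $\kappa\|a-a'\|/n$, where $\kappa>0$ depends only on $d$. Using $\sum_ax_a=0$ and $\|v\|=\pi^{-1/2}\int_0^\infty(1-e^{-\|v\|^2/r^2})\,dr$, we obtain
$$\mathbb E\Big(\sum_ax_aI_a\Big)^2=-\frac12\sum_{a,a'}x_ax_{a'}\mathbb E(I_a-I_{a'})^2=\frac{\kappa}{2n\sqrt\pi}\int_0^\infty\sum_{a,a'}x_ax_{a'}e^{-\|a-a'\|^2/r^2}\,dr.$$
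The integrand is nonnegative, because the Gaussian kernel is positive semidefinite. For $r$ below a constant depending on $d$, we have $\sum_{v\in\mathbb Z^d\setminus\{0\}}e^{-\|v\|^2/r^2}\le1/2$. The integrand is then at least $\|x\|_2^2/2$ by diagonal dominance. This proves (4).

Now consider the $k=n^d$ slabs $S_a=H_a\setminus H_{a+(0,\dots,0,1)}$ with $a_d$ odd. Slabs with the same $(a_1,\dots,a_{d-1})$ are disjoint, so no point lies in more than $n^{d-1}$ of them. A linear combination of slab indicators is a combination of halfspace indicators whose coefficients sum to zero. So (4) and Cauchy–Schwarz give, for every $x\in\mathbb R^k$,
$$\max_y\Big|\sum_ax_a\mathbf 1[y\in S_a]\Big|\ge\gamma\|x\|_1,\qquad\gamma=\Theta(n^{-(d+1)/2})=\Theta(k^{-1/p}).$$

Let $K$ be the polytope of selectivity vectors of the slabs. By separation, $\mathrm{conv}(K\cup-K)$ contains $[-\gamma,\gamma]^k$. Some point lies in no slab, so $0\in K$, and $K-K$ also contains this cube. A cover of $K$ by $N$ balls of radius $\gamma/3$ yields a cover of $K-K$ by $N^2$ balls of radius $2\gamma/3$. Each of these contains at most one vertex of the cube, so $N\ge2^{k/2}$. Also, a cover of radius $\gamma/6$ on the $2k$ halfspaces yields a cover of radius $\gamma/3$ on the slabs.

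Apply (1) to either finite family, the slabs or the halfspaces, and write $\mathrm{fat}'$ for its shattering function. We get
$$\frac k3\le7\int_{\gamma/18}^\infty\Psi_{2k}(\mathrm{fat}'(w))\frac{dw}w.$$
By part (i), $\mathrm{fat}'(w)\le Ck(\gamma/w)^p$. The range $w\ge A\gamma$ therefore contributes at most $7k\int_A^\infty\Psi_2(Cs^{-p})\,ds/s$, which is below $k/6$ for a large constant $A$. Hence
$$7\ln(18A)\,\Psi_{2k}(\mathrm{fat}'(\gamma/18))\ge k/6.$$
Since $\Psi_{2k}(v)=k\Psi_2(v/k)$ and $\Psi_2(s)\to0$ as $s\to0$, we conclude that $\mathrm{fat}'(\gamma/18)=\Omega(k)$.

This settles slabs and halfspaces. The witnesses can all be supported on one finite set, and on that set each halfspace coincides with a sufficiently large ball. This settles balls.

**Part (iii).** We use a factorization of the kind studied by Matoušek et al. (2020). Let $\ell=\log(2k)$. The endpoints of the boxes split each axis into $O(k)$ points and open intervals. Build a balanced binary tree on these pieces for each axis, and call a product of tree nodes *canonical*. Each box is a disjoint union of $O(\ell^d)$ canonical boxes, and each of the $O(k^d)$ grid cells lies in $O(\ell^d)$ canonical boxes. So the cell–box incidence matrix factors as $A_1A_2$, where the rows of $A_1$ and the $k$ columns of $A_2$ have squared norm $O(\ell^d)$.

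The trace of $A_2^\top A_2$ is $O(k\ell^d)$, so at least $k/2$ of its eigenvalues are $O(\ell^d)$. Let $\Pi$ be the projection onto the corresponding eigenvectors, and let $x\sim\mathcal N(0,\Pi)$. Then
$$\mathbb E\|x\|_1=\sqrt{2/\pi}\sum_i\sqrt{\Pi_{ii}}\ge\sqrt{2/\pi}\;\mathrm{tr}\,\Pi=\Omega(k).$$
Each coordinate of $A_1A_2x$ is a centered Gaussian of variance $O(\ell^{2d})$, so $\mathbb E\|A_1A_2x\|_\infty=O(\ell^{d+1/2})$. Take expectations in (3). ∎

## C TRACKING UNDER DRIFT IN TOTAL VARIATION

We prove the positive part of Theorem 2.2. Errors of each size $u$ are controlled on a window of their own. For small $u$, the data moves by much more than $u$ within that window. We therefore fit whole paths of distributions, and carry the estimate to the present through blocks of halving length. Halving phases also appear in the last-iterate analysis of Jain et al. (2019). The final combination of scales is in the spirit of Lepski (1990).

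**Notation.** Fix $t$ and index everything by *age*. Thus $(R_i,s_i)$, $Q_i$ and $f_i$ denote the observation, query distribution and true selectivity function at time $t+1-i$. Write $Q=Q_0$ and $f=f_0$. Let $n$ be the largest power of two not exceeding $\varepsilon^{-q}$, and let $L=\log_2(4n)$.

A *slow path* is a sequence $(h_i)_{0\le i<4n}$ of selectivity functions whose consecutive distributions are within $1/n$ in total variation. The true sequence $(f_i)$ is a slow path.

**Lemma C.1.** *Let $l\le4n$ be a power of two, and fix at most $2n$ ranges. As $(h_i)$ varies over slow paths, the functions $(i,R)\mapsto h_i(R)-h_0(R)$, $i<l$, have an $\ell_\infty$-cover of radius $w$ whose size has logarithm $O(L^2\,l\,n^{-1/p}/w)$.*

*Proof.* Each $h_i-h_0$ is a sum of at most $L$ dyadic increments $h_{(j+1)2^a}-h_{j2^a}$. It suffices to cover every such increment at radius $w/L$.

Two distributions within $\lambda$ in total variation differ by $\lambda(D-D')$ for some probability distributions $D,D'$. An increment of length $2^a$ thus has the form $(2^a/n)(\mu_D-\mu_{D'})$. By the second bound in (2), covering it contributes
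$$2\ln N\Big(\frac{wn}{2L2^a},\,2n\Big)=O\big(L\,2^an^{-1/p}/w\big)$$
to the logarithm of the size. There are at most $l/2^a$ increments of this length, and at most $L$ lengths. ∎

**Lemma C.2.** *Let $4/n\le u\le1$, and let $k\le n$ be a power of two. From the observations of even age, one can construct a random function $g:\mathsf R\to\mathbb R$ with*
$$\mathbb E\,Q(|g-f|>u)=O\Big(k\varepsilon^2+\frac{L^2u^{-p}}k+\frac{L^5n^{-1/p}}u\Big).$$

*Proof.* Write $k=2^J$. For $0\le j\le J$, let $B_j$ be the set of the $2^j$ even ages in $[2^{j+1},2^{j+2})$. Choose $\tau_j\in B_j$ uniformly and independently. Put $a_j=u/4+(J-j)u/(4L)$, so that $a_0\le u/2$.

First choose a slow path $(h_i)$ with $h_i(R_i)=s_i$ for all $i\in B_J$, and set $g_J=h_{\tau_J}$. Then, for $j=J-1,\dots,0$, choose a new slow path minimizing
$$\#\big\{i\in B_j:\ |g_{j+1}(R_i)+h_i(R_i)-h_{\tau_{j+1}}(R_i)-s_i|>a_{j+1}\big\},\tag{5}$$
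and set $g_j=g_{j+1}+h_{\tau_j}-h_{\tau_{j+1}}$. The path at stage $j$ is chosen without reference to $\tau_0,\dots,\tau_j$ or to younger blocks. The output is $g=g_0$. Define
$$\phi_j=\mathbb E\,Q_{\tau_j}\big(|g_j-f_{\tau_j}|>a_j\big).$$

For the first stage, apply Lemma A.1 to the points $(i,R_i)$, $i\in B_J$, and the functions $h_i(R)-f_i(R)$, with $a=0$, $w=u/4$ and $\eta=1$. The chosen path has empirical count zero. Cover $h_0$ using (2) and $h_i-h_0$ using Lemma C.1, each at radius $u/16$. Averaging over $\tau_J$ gives
$$\phi_J=O\big(L^2u^{-p}/k+L^2n^{-1/p}/u\big).$$

For $j<J$, condition on the older blocks and on $\tau_{j+1},\dots,\tau_J$. For the true path, the expression inside the absolute value in (5) equals $(g_{j+1}-f_{\tau_{j+1}})(R_i)$. All ages involved are below $2^{j+3}$. So the minimum of (5) has conditional mean at most
$$2^j\Big(Q_{\tau_{j+1}}\big(|g_{j+1}-f_{\tau_{j+1}}|>a_{j+1}\big)+2^{j+3}\varepsilon^2\Big).$$

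Apply Lemma A.1 on $B_j$ to the functions $g_{j+1}+h_i-h_{\tau_{j+1}}-f_i$, with $a=a_{j+1}$, $w=u/(4L)$ and $\eta=1/L$. Under the conditioning, the only part that varies over the class is $(h_i-h_0)-(h_{\tau_{j+1}}-h_0)$. Lemma C.1, with $l=2^{j+3}$ and radius $u/(16L)$, bounds the logarithm of the cover size by $O(L^32^jn^{-1/p}/u)$. Dividing by $2^j$ and taking expectations, we obtain
$$\phi_j\le(1+1/L)\big(\phi_{j+1}+2^{j+3}\varepsilon^2\big)+O\big(L^4n^{-1/p}/u\big).$$

Since $J\le L$ and $(1+1/L)^L\le e$, the quantity $\phi_0$ satisfies the claimed bound. Finally, $\tau_0=2$ and $|f_2-f|\le2/n\le u/2$. Hence $\mathbb E\,Q(|g-f|>u)\le\phi_0+2\varepsilon^2$. ∎

**The learner.** Let $U$ be the set of powers of two in $[\varepsilon,1]$. Call $u\in U$ *small* if $u^{1-p/2}\le L^{-2}$, and *large* otherwise. Let $k_u$ be the largest power of two not exceeding $\min\{n,u^{-p/2}/\varepsilon\}$. For each small $u$, construct $g^u$ by Lemma C.2 with $k=k_u$. The lemma applies because $q>1$ gives $4/n\le\varepsilon$.

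The learner outputs a function $\hat h\in\mathcal M$ that minimizes
$$F(h)=\sum_{u\text{ small}}\frac u{k_u}\,\#\big\{\text{odd } i<2k_u:\ |h(R_i)-g^u(R_i)|>u\big\}$$
subject to
$$|h(R_i)-s_i|\le i/n\qquad(1\le i\le n).\tag{6}$$
The function $f$ satisfies (6), and it agrees with a member of $\mathcal M$ on all observed ranges. As $F$ takes finitely many values, $\hat h$ exists, and $F(\hat h)\le F(f)$.

Let $E_u=\{R:|\hat h(R)-f(R)|>3u\}$. The intervals $[3u,6u]$, $u\in U$, cover $[6\varepsilon,1]$. Therefore
$$\int|\hat h-f|\,dQ\le6\varepsilon+3\sum_{u\in U}u\,Q(E_u).\tag{7}$$
We show that the small and the large scales each contribute $O(\varepsilon)$ in expectation.

**Small scales.** Put $\theta_u=k_u\varepsilon^2+L^2u^{-p}/k_u+L^5n^{-1/p}/u$. By the choice of $k_u$,
$$u\theta_u=O\big(L^2\varepsilon u^{1-p/2}+L^2u^{1-p}/n+L^5n^{-1/p}\big).$$
The first two terms form geometric series in $u$, and $|U|\le L$. Since $q>p$,
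$$\sum_{u\text{ small}}u\theta_u=O\big(\varepsilon+L^2\varepsilon^{1+q-p}+L^6\varepsilon^{q/p}\big)=O(\varepsilon).$$

The observations of odd age are independent of the $g^u$, and $\mathrm{TV}(Q_i,Q)\le2k_u\varepsilon^2$ for $i<2k_u$. Lemma C.2 thus gives $\mathbb EF(f)=O(\sum_{u\text{ small}}u\theta_u)=O(\varepsilon)$.

Wherever $|\hat h-f|>2u$, one of $\hat h$ and $f$ differs from $g^u$ by more than $u$. So
$$\sum_{u\text{ small}}\frac u{k_u}\#\{\text{odd }i<2k_u:\ |\hat h(R_i)-f(R_i)|>2u\}\le F(\hat h)+F(f)\le2F(f).$$
For each small $u$, apply Lemma A.1 to $\{h-f:h\in\mathcal M\}$ on these $k_u$ observations, with $a=2u$, $w=u$ and $\eta=1$. Together with (2), this yields
$$\sum_{u\text{ small}}u\,\mathbb EQ(E_u)\le4\,\mathbb EF(f)+\sum_{u\text{ small}}u\cdot O\big(k_u\varepsilon^2+L^2u^{-p}/k_u\big)=O(\varepsilon).$$

**Large scales.** A single window would lose a logarithm here. We instead split $Q$ according to how long each part has been present in the workload.

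For large $u$ we have $1/u\le L^{4/(2-p)}$. Since $q>1$, it follows that $u^{-p/2}/\varepsilon\le un$ when $\varepsilon$ is small. Thus $k_u=\Theta(u^{-p/2}/\varepsilon)$ and $k_u\le un$. By (6),
$$|\hat h(R_i)-f(R_i)|\le2u\qquad(1\le i\le un).\tag{8}$$

Let $m\le un$, and let $\nu$ be a measure of total mass $|\nu|$ with $\nu\le Q_i$ for all $i\le m$. For the analysis, mark each $R_i$, $1\le i\le m$, independently with probability $(d\nu/dQ_i)(R_i)$. Apply Lemma A.1, with $a=2u$, $w=u$ and $\eta=1$, to the functions that equal $h-f$ on marked queries and 0 on the others.

For $\hat h$, the empirical count vanishes by (8), and each probability in the lemma equals $\nu(E_u)$. Only marked queries need to be covered, and the sample and its copy contain $2m|\nu|$ of them in expectation. By (2) and the concavity of $x\mapsto\ln^2(e^2(1+x))$,
$$\mathbb E\,\nu(E_u)=O\Big(\frac{u^{-p}}m\ln^2\big(e^2(1+2m|\nu|)\big)\Big).\tag{9}$$

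Let $P_m$ be the measure whose density is the pointwise minimum of the densities of $Q_0,\dots,Q_m$. Then $Q-P_m\le\sum_{i=1}^m(Q_{i-1}-Q_i)_+$, so $|Q-P_m|\le m\varepsilon^2$. Decompose
$$Q=(Q-P_{k_u})+\sum_{j\ge0:\ 2^jk_u<un}\big(P_{2^jk_u}-P_{2^{j+1}k_u}\big)+P_{un}.$$
The first part has mass at most $k_u\varepsilon^2$. For the $j$-th middle part, use (9) with $m=2^jk_u$, noting that $2m|\nu|\le4m^2\varepsilon^2\le4^{j+1}u^{-p}$. For the last part, use (9) with $m=un$. Altogether,
$$\mathbb EQ(E_u)=O\Big(k_u\varepsilon^2+\frac{u^{-p}}{k_u}\sum_{j\ge0}\frac{(j+\ln(e/u))^2}{2^j}+\frac{L^2u^{-p}}{un}\Big)=O\Big(\varepsilon u^{-p/2}\ln^2\frac eu+\frac{L^2u^{-p}}{un}\Big).$$

Because $p<2$, the series $\sum_{u\in U}u^{1-p/2}\ln^2(e/u)$ is bounded by a constant. Hence
$$\sum_{u\text{ large}}u\,\mathbb EQ(E_u)=O(\varepsilon)+L^{O(1)}/n=O(\varepsilon).$$
Substituting both estimates into (7) proves Theorem 2.2. ∎
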